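# The Optimal R-Order of Deterministic Gradient-Based Methods on Convex Functions of Finite Type Is 1 + Θ(1/n)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the rate of convergence when the Hessian at the minimizer may be singular. The objective function is convex and of finite type, a class that includes every convex analytic function having a minimizer. We give a modified Broyden algorithm which uses only function values and gradients and converges from every starting point. Its R-order is at least $9/8$ per $10n+1$ evaluations, whatever the corank and the orders of degeneracy. We also prove that no deterministic method using values and gradients can guarantee an R-order above $1+2/n$ per evaluation on this class. Both results are asymptotic and assume exact arithmetic.

## 1. Introduction

Variable metric algorithms for the problem

$$\min\{f(x);\ x\in R^n\} \tag{1.1}$$

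are valued for their fast final convergence. With exact line searches and a positive definite Hessian at the solution, the DFP algorithm is $n$-step second-order convergent (Burmeister (1973)). Pu and Tian (1994) add a rank-one term to the Broyden update. They prove global convergence without convexity. For uniformly convex functions they prove superlinear convergence and state the $n$-step second-order rate. However, two of their five test functions are convex polynomials with a singular Hessian at the solution. Example 7.1 below shows that the second-order rate can be lost on such functions.

Several results are known for singular problems. Decker and Kelley (1985) obtain linear convergence of Broyden's method at a class of singular roots. Feng, Frank and Schnabel (1993) obtain superlinear convergence for a class with rank deficiency one. Rebjock and Boumal (2023) treat non-isolated minimizers with quadratic growth, and Davis and Drusvyatskiy (2026) discuss nearly linear rates under quartic growth.

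Higher derivatives give more. Deflation (Leykin, Verschelde and Zhao (2006)) restores quadratic convergence for polynomial systems. For functions uniformly convex of degree $q$, Doikov and Nesterov (2022) obtain the order $p/(q-1)$ from derivatives of order $p>q-1$; see also Welzel, Liu, Hauser and Cartis (2025). In these approaches the information needed for a step grows with the degeneracy.

We ask whether values and gradients can give a rate that does not depend on the degeneracy at all, and what the best such rate is. We call a convex function $f\in C^1(R^n)$ **of finite type** if it has a minimizer $x^*$, is $C^\infty$ near $x^*$, and each function $t\mapsto f(x^*+tv)-f(x^*)$ either vanishes identically or has a zero of finite order at $t=0$. The set $X^*$ of minimizers need not be a point.

An *evaluation* computes $f$ and $g=\nabla f$ at one point. If $E_N$ is the least distance to $X^*$ among the first $N$ evaluation points, the *R-order per evaluation* is $\liminf_N(\log(1/E_N))^{1/N}$. Let $p_n$ be the supremum of the R-orders that a deterministic method can guarantee on all convex functions of finite type in $R^n$. Theorems 5.1 and 6.1 give

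$$1+\frac1{94n}\le p_n\le 1+\frac2n. \tag{1.2}$$

Thus second-order convergence in $O(n)$ steps, in the R-sense, survives every finite degeneracy, with an absolute constant in $O(n)$. It is also best possible up to that constant. At a nonsingular minimizer one can do better: reusing a difference Hessian gives the local order $(n+1)^{1/(2n)}\ge1+\ln(n+1)/(2n)$ (see Brent (1973)).

We now describe the algorithm. Suppose we have a point $x$, directions $d_1,\dots,d_\nu$, even integers $a_1\le\dots\le a_\nu=m$ and a *level* $T\in(0,1)$. **Chord step $j$** computes

$$s=T^{1/a_j}d_j,\qquad y=g(x+s)-g(x-s),$$

and makes the replacements

$$x\leftarrow x-\frac{f(x+s)-f(x-s)}{y^Ts}\,s, \tag{1.3}$$

$$d_i\leftarrow d_i-\frac{y^Td_i}{y^Ts}\,s\qquad(i>j). \tag{1.4}$$

Formula (1.3) is a Newton step for the equation $f(x+s)=f(x-s)$. On a quadratic it is the exact line search. Formula (1.4) is the conjugation in the product form of the BFGS update (Powell (1987)), applied to the later directions only. Treating the equations one after another follows Brown (1969).

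A **cycle** at level $T$ first makes the steps $1,\dots,\nu$. Then, for $b=m,\frac23m,(\frac23)^2m,\dots$ as long as $b\ge2$, it makes the steps $j$ with $b/4<a_j\le b$, in increasing order. Since $(3/2)^4>4$, each index is used for at most four values of $b$. So a cycle has at most $5n$ steps.

The directions and their orders come from a **selection**, during which $x$ is fixed. The candidates are initially the $n$ unit vectors. In iteration $k$, for $a=2,4,\dots,2k$, go through the remaining candidates $d$, put $s=T^{1/a}d$, and accept $d$ if

$$f(x+s)+f(x-s)-2f(x)\ge T^{1+1/a}. \tag{1.5}$$

An accepted candidate becomes the next direction $d_j$, with $a_j=a$, and (1.4) is applied to all remaining candidates.

**Algorithm.** Choose $x_1$, a positive definite $\tilde H_1$, and symmetric matrices $Q_k,R_k$ with eigenvalues in a fixed interval $[q,r]$, $q>0$. Stop if a zero gradient is met. For $k=1,2,\dots$, with $g_k=g(x_k)$, do the following.

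1. Form the matrix of Pu and Tian,
$$H_k=\tilde H_k+\frac{\|Q_k\tilde H_kg_k\|}{g_k^TR_kg_k}R_kg_kg_k^TR_k. \tag{1.6}$$
Find $\bar x_k$ by a Wolfe line search, with fixed parameters, along $-H_kg_k$. Obtain $\tilde H_{k+1}$ from $H_k$ by the Broyden update for this step, with parameter $\phi\in[0,1]$.
2. Start a *trial* with $x=\bar x_k$ and $T=\|g(\bar x_k)\|^{1/2}$. Make the selection. Then repeat cycles, replacing $T$ by $T^{9/8}$ between them. The trial *fails* if $T\ge1$, if no direction is selected, if a denominator $y^Ts$ is not positive, or if a cycle at level $T$ ends with $\|g(x)\|^2>T$.
3. If the trial fails, let $x_{k+1}$ be a point of least value among $\bar x_k$ and the ends of its cycles.

Step 1 supplies the global convergence, and the cycles supply the rate. No information about the degeneracy is an input.

Section 2 gives the global convergence. Section 3 contains estimates for functions of finite type, and Section 4 analyses one cycle. The two halves of (1.2) are proved in Sections 5 and 6. Section 7 contains examples and a discussion.

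We write $t_+=\max(t,0)$, and $A\lesssim B$ for $A\le CB$. In Sections 3–5, $C$ depends only on $f$ and on the constants in the hypotheses, and $T$ is sufficiently small in terms of these.

## 2. The Global Convergence Without Convexity

The assumptions of this section are:

1. $f\in C^1(R^n)$ is bounded below.
2. $g$ is uniformly continuous on $\{x;\ f(x)\le f(x_1)\}$.

**Theorem 2.1.** *Suppose the algorithm does not stop. If some trial never fails, the gradients at the ends of its cycles tend to zero. Otherwise $g_k\to0$.*

*Proof.* The first statement follows from the test $\|g\|^2\le T$. For the second we use the angle estimate of Pu and Tian. The Wolfe conditions keep all matrices positive definite, and (1.6) gives $H_kg_k=\tilde H_kg_k+\|Q_k\tilde H_kg_k\|R_kg_k$. So $s_k=\bar x_k-x_k$ satisfies

$$\frac{-g_k^Ts_k}{\|s_k\|}\ge\frac{q^2\|g_k\|^2}{1+r^2\|g_k\|}. \tag{2.1}$$

Sufficient decrease and $f(x_{k+1})\le f(\bar x_k)$ give $g_k^Ts_k\to0$. Suppose $\|g_k\|$ stays away from zero along a subsequence. Then $s_k\to0$ along it, by (2.1). The curvature condition and (2.1) keep $\|g(\bar x_k)-g_k\|$ away from zero, contrary to assumption 2. ∎

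## 3. Some Results for Convex Functions of Finite Type

The assumptions of Sections 3–5 are:

1. $f$ is convex, of finite type, and not constant.
2. $x^*=0$ and $f(0)=0$.

The second is only a normalization. The structure described up to (3.2) is essentially due to Schulz (1991); we include the proof.

For even $a\ge2$ let $V_a=\{v;\ f(tv)=O(t^a)\text{ as }t\to0\}$. Convexity and $f\ge0$ show that these are subspaces, and $V_2=R^n$. If $v\in V_a\setminus V_{a+2}$, then $f(tv)/t^a$ has a positive limit. By finite type, the decreasing chain $V_a$ ends in the subspace $X^*$. A convex function that is constant on a line is constant on every parallel line, so $f$ is invariant under translation by $X^*$.

Define the *ideal selection* as follows. For $a=2,4,\dots$, go through the unit vectors not yet chosen, in the order used by the algorithm. Choose one, with order $a$, if it is not in the sum of $V_{a+2}$ and the span of those already chosen. After pass $a$, the chosen vectors form a basis of a complement of $V_{a+2}$.

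Call the chosen vectors $c_1,\dots,c_\nu$ and their orders $a_1\le\dots\le a_\nu=m$. Take $e_j\in V_{a_j}$ with $e_j-c_j\in\mathrm{span}\{c_p;\ a_p<a_j\}$. Counting dimensions gives

$$V_a=X^*\oplus\mathrm{span}\{e_j;\ a_j\ge a\}. \tag{3.1}$$

We work modulo $X^*$, in the coordinates of the basis $e_1,\dots,e_\nu$. Put

$$\rho_j=1/a_j,\qquad D_T=\mathrm{diag}(T^{\rho_j}),\qquad F(z)=f(D_Tz)/T.$$

Thus $\frac12\ge\rho_1\ge\dots\ge\rho_\nu$.

**Lemma 3.1.** *Near the origin,*

$$\sum_i|x_i|^{a_i}\lesssim f(x)\lesssim\sum_i|x_i|^{a_i}. \tag{3.2}$$

*If $\tau$ is small and $|x_i|\lesssim\tau^{\rho_i}$ for all $i$, then for each fixed multi-index $\beta$,*

$$|\partial^\beta f(x)|\lesssim\tau^{(1-\beta\cdot\rho)_+}. \tag{3.3}$$

*In particular, each derivative of $F$ is bounded on bounded sets, uniformly for small $T$.*

*Proof.* The upper bound in (3.2) follows from $f(x)\le\nu^{-1}\sum f(\nu x_ie_i)$.

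Let $w\le1$ be the least weight $\alpha\cdot\rho$ of a nonzero Taylor term of $f$, and let $P$ be the sum of the terms of that weight. Then $T^{-w}f(D_Tz)\to P(z)$ locally uniformly. The upper bound forces $w=1$. Hence $P$ is a nonnegative convex polynomial with $P(D_Tz)=TP(z)$.

The zero set of $P$ is convex and contains the whole line through any two of its points. It is therefore a subspace, invariant under $D_T$. If it were nonzero, it would contain an eigenvector $v$ of $D_T$, which involves a single order $a$. By (3.1), $P(v)=\lim f(tv)/t^a>0$, a contradiction. So $F\gtrsim1$ where $\max|z_i|=1$, and this gives the lower bound.

For (3.3), expand $\partial^\beta f$ at $0$ with remainder $O(\|x\|^m)=O(\tau)$. Every monomial $x^\alpha$ that occurs has $\alpha\cdot\rho\ge(1-\beta\cdot\rho)_+$. ∎

Let $T\le\sigma\le1$. Call $z$ a *$\sigma$-point* if $|z_p|\lesssim\sigma^{\rho_p}$ for all $p$. Call $s$ a *$\sigma$-chord of index $j$* if

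$$s_j=1,\qquad s_p=0\ \ (p>j),\qquad |s_p|\lesssim\sigma^{\rho_p-\rho_j}\ \ (p<j).$$

**Lemma 3.2.** *Let $z$ be a $\sigma$-point and $s$ a $\sigma$-chord of index $j$. Then*

$$|F(z+s)-F(z-s)|\lesssim\sigma^{\rho_j}. \tag{3.4}$$

*For $i>j$ and $\omega=\rho_j-\rho_i$,*

$$|\partial_iF(z+s)-\partial_iF(z-s)|\lesssim\sigma^{\omega}, \tag{3.5}$$

$$\|\nabla\partial_iF(z\pm s)\|\lesssim\sigma^{\min(\omega,\rho_i)}. \tag{3.6}$$

*Proof.* Put $\tau=T\sigma$, $x=D_Tz$ and $d=T^{-\rho_j}D_Ts$. Then $|x_p|\lesssim\tau^{\rho_p}$, and $|d_p|\lesssim\tau^{\rho_p-\rho_j}$ for $p\le j$. Fix $\beta$ and $\ell$, and let $e=1-\beta\cdot\rho-\ell\rho_j$. Expanding the directional derivative and using (3.3) gives $|\partial_d^\ell\partial^\beta f(x)|\lesssim\tau^e$. This derivative is also bounded near $0$. So $h(\theta)=\partial^\beta F(z+\theta s)$ satisfies

$$|h^{(\ell)}(0)|\lesssim\sigma^e,\qquad |h^{(\ell)}(\theta)|\lesssim T^{-e}\quad(|\theta|\le1).$$

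Expand $h(1)-h(-1)$ with a remainder of order $a_j+1$. Only odd orders $\ell\le a_j-1$ remain in the polynomial part. For $\beta=0$ we get the bound $\sigma^{\rho_j}+T^{\rho_j}$. For $\partial^\beta=\partial_i$ we get $\sigma^\omega+T^{\rho_i+\rho_j}$. Since $T\le\sigma$, these give (3.4) and (3.5).

For $\partial^\beta=\partial_i^2$, expand $h(1)+h(-1)$ with a remainder of order $a_j$. This gives the bound $\sigma^{2\omega}+T^{2\rho_i}$. Both $h(1)$ and $h(-1)$ are nonnegative, so each has this bound. The Hessian of $F$ is bounded and positive semidefinite, so $|\partial_p\partial_iF|^2\lesssim\partial_i^2F$. This proves (3.6). ∎

## 4. The Error After One Cycle

In this section the orders are those of the ideal selection, and

$$d_j\in e_j+\mathrm{span}\{e_1,\dots,e_{j-1}\}. \tag{4.1}$$

Chord steps preserve (4.1). Put $z=D_T^{-1}x$ and $s_j=T^{\rho_j}D_T^{-1}d_j$, and write $s_{j,p}$ for the coordinates of $s_j$. In these variables a chord step has the form (1.3)–(1.4) for $F$, with

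$$y_j=\nabla F(z+s_j)-\nabla F(z-s_j).$$

Fix $\sigma=T^{3/4}$. Call the state *admissible* if $z$ is a $\sigma$-point and each $s_j$ is a $\sigma$-chord of index $j$.

**Lemma 4.1.** *In an admissible state,*

$$y_j^Ts_j\ge F(z+s_j)+F(z-s_j)-2F(z)\gtrsim1. \tag{4.2}$$

*Each of the replacements (1.3) and (1.4) preserves admissibility, with new constants.*

*Proof.* The first inequality is convexity. The second follows from (3.2), which gives $F(z\pm s_j)\gtrsim1$ and $F(z)\lesssim\sigma$.

By (3.4), coordinate $p\le j$ of $z$ changes by $O(\sigma^{\rho_j}\sigma^{\rho_p-\rho_j})$. For $i>j$ we have $|y_j^Ts_i|\lesssim\sigma^{\rho_j-\rho_i}$: use the boundedness of $y_j$ in the coordinates $p\le j$, and (3.5) in the others. So $s_{i,p}$ changes by $O(\sigma^{\rho_j-\rho_i}\sigma^{\rho_p-\rho_j})$. ∎

The next lemma makes the rate independent of the orders. To improve the coordinates of a given order, it is enough to visit the directions of comparable order.

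**Lemma 4.2.** *Let $\mu>0$ and $W=\{j;\ \mu\le\rho_j<4\mu\}$. Suppose the state is admissible and $|z_p|\lesssim T^{\rho_p}$ whenever $\rho_p<\mu$. After the steps $j\in W$, in increasing order, the new point satisfies*

$$|z^+_p|\lesssim T^{\rho_p}+\sigma^{2\mu}\quad\text{for all }p. \tag{4.3}$$

*Proof.* If $W$ is empty, this follows from admissibility. Otherwise put

$$\eta=\sigma^\mu,\qquad \delta(\kappa)=\eta^2+\sigma^{4\mu-\kappa}\quad(0\le\kappa<4\mu).$$

Let $z^\circ$ agree with $z$ in the coordinates with $\rho_p<\mu$, and vanish in the others. It is a $T$-point. For $j\in W$, let $z^j,s_j,y_j$ be the quantities used in step $j$. By Lemma 4.1, $\|z^j-z^\circ\|\lesssim\eta$. By (1.4), $y_j^Ts_i=0$ for $j<i$ in $W$. We shall prove by induction on $j\in W$ that

$$|s_{j,p}|\lesssim T^{\rho_p-\rho_j}+\delta(\rho_j)\qquad(p\le j). \tag{4.4}$$

This says that $s_j$ is within $O(\delta(\rho_j))$ of a $T$-chord $s_j^\circ$ of index $j$.

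*(i) A linear estimate.* Let $l\le\max W$, and suppose (4.4) holds for $j\in W$, $j\le l$. Let $\kappa\in[0,4\mu)$ satisfy $\kappa\le\rho_p$ for $p\le l$. Let $v$ be supported on the first $l$ coordinates, with

$$|v_p|\lesssim\sigma^{\rho_p-\kappa},\qquad |y_j^Tv|\lesssim T^{\rho_j-\kappa}+\delta(\kappa)\quad(j\in W,\ j\le l).$$

We claim that $|v_p|\lesssim T^{\rho_p-\kappa}+\delta(\kappa)$ for $p\le l$.

Back substitution gives $v=\sum_{j\in W,\,j\le l}\gamma_js_j+v'$, where $v'$ is supported on the coordinates with $\rho_p\ge4\mu$. By admissibility, $|v'_p|\lesssim\sigma^{\rho_p-\kappa}\le\delta(\kappa)$. The matrix $(y_j^Ts_i)$ is bounded and lower triangular, with diagonal bounded below by (4.2). Since $\rho_j$ is nonincreasing, forward substitution gives

$$|\gamma_j|\lesssim T^{\rho_j-\kappa}+\delta(\kappa).$$

The claim follows from (4.4) and the inequality $T^{\rho_j-\kappa}\delta(\rho_j)\le\delta(\kappa)$.

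*(ii) The directions.* Let $i\in W$, and assume (4.4) for the earlier indices. Take $j<i$ in $W$ and put $\omega=\rho_j-\rho_i$. We show that

$$|y_{j,i}|\lesssim T^\omega+\delta(\rho_i). \tag{4.5}$$

If $\omega\ge2\mu$, this follows from (3.5). Let $\omega<2\mu$. Apply (3.5) with parameter $T$ to $(z^\circ,s_j^\circ)$. Apply (3.6) with parameter $\sigma$ along the segment from this pair to $(z^j,s_j)$. We get

$$|y_{j,i}|\lesssim T^\omega+\sigma^{\min(\omega,\rho_i)}\big(\eta+\sigma^{4\mu-\rho_j}\big).$$

Recall that $\rho_i\ge\mu$. The product with $\eta$ is at most $\sigma^{2\omega}\le T^\omega$ if $\omega\le\mu$, and at most $\eta^2$ otherwise. The other product has exponent

$$\min(4\mu-\rho_i,\,4\mu-\omega)\ge\min(4\mu-\rho_i,\,2\mu),$$

so it is at most $\delta(\rho_i)$. This proves (4.5).

Since $y_j^T(s_i-e_i)=-y_{j,i}$, part (i) applies to $v=s_i-e_i$ with $l=i-1$ and $\kappa=\rho_i$. It gives (4.4) for $i$. This includes the first index of $W$, for which the sum in (i) is empty.

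*(iii) The point.* Let $\Phi_j(w)=F(w+s_j)-F(w-s_j)$, so that $\nabla\Phi_j(z^j)=y_j$. The later steps are orthogonal to $y_j$, so (1.3) gives $\Phi_j(z^j)+y_j^T(z^+-z^j)=0$. By Taylor's formula,

$$y_j^T(z^+-z^\circ)=-\Phi_j(z^\circ)+O(\eta^2).$$

If $\rho_j\ge2\mu$, then (3.4) gives $|\Phi_j(z^\circ)|\lesssim\eta^2$. If $\rho_j<2\mu$, then $\|s_j-s_j^\circ\|\lesssim\eta^2$, and (3.4) with parameter $T$ gives $|\Phi_j(z^\circ)|\lesssim T^{\rho_j}+\eta^2$. Part (i), with $v=z^+-z^\circ$, $l=\max W$ and $\kappa=0$, now gives (4.3). ∎

**Lemma 4.3.** *Suppose (4.1) holds and $|x_p|\le T^{7\rho_p/4}$ for all $p$. Then all denominators in the cycle at level $T$ are positive, and the cycle ends with $|x_p|\lesssim T^{2\rho_p}$. The constant and the threshold for $T$ depend only on $f$.*

*Proof.* Consider the first $\nu$ steps, and let $\Pi_j$ be the product of the first $j$ linear maps (1.4). By induction, $\Pi_j$ annihilates $e_1,\dots,e_j$, and the direction used in step $j+1$ is $\Pi_je_{j+1}$. So these steps give the same result as if we had started with $d_j=e_j$. That state is admissible, because $|z_p|\le\sigma^{\rho_p}$. A cycle has at most $5n$ steps, so Lemma 4.1 gives admissibility throughout, with constants depending only on $f$.

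We claim that before the pass with parameter $b$, we have $|z_p|\lesssim T^{\rho_p}$ whenever $a_p>b$. This is vacuous for $b=m$. Apply Lemma 4.2 with $\mu=1/b$. Since $\sigma^{2\mu}=T^{3/(2b)}$, the bound extends to all $a_p\ge2b/3$. After the last pass it holds for every $p$. ∎

## 5. The O(n)-Step Second-Order Convergence Rate

**Lemma 5.1.** *If $2k\ge m$, $T$ is small and $|x_p|\le T^{7\rho_p/4}$ for all $p$, then the selection makes the same decisions as the ideal selection. Its denominators are positive and its directions satisfy (4.1).*

*Proof.* Suppose the decisions have agreed so far and $j$ vectors have been accepted. The candidate that comes from a unit vector $c$ is now $\Pi_jc$, where $\Pi_j$ annihilates $e_1,\dots,e_j$ and fixes $X^*$. By Lemma 4.1, the vectors $\Pi_je_i$ with $i>j$ become $\sigma$-chords after scaling. In the unscaled coordinates this says

$$|(\Pi_je_i)_p|\lesssim\tau^{\rho_p-\rho_i}\quad(p\le i),\qquad\tau=T^{7/4}. \tag{5.1}$$

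Suppose the ideal selection accepts $c$ in pass $a$. Then $\Pi_jc=\Pi_je_{j+1}$ and $a=a_{j+1}$. By (4.2), the left side of (1.5) is at least a constant times $T$. So the candidate is accepted and the denominator is positive.

Suppose it rejects $c$. By (3.1), $\Pi_jc$ is, modulo $X^*$, a combination with fixed coefficients of the vectors $\Pi_je_i$ with $a_i\ge a+2$. If $a\ge m$, the left side of (1.5) is zero. Otherwise put $\tau'=\max(\tau,T^{1+2/a})$. For these $i$ we have $T^{1/a}\le(\tau')^{\rho_i}$. By (5.1), coordinate $p$ of $x\pm s$ is then $O((\tau')^{\rho_p})$. Hence $f(x\pm s)\lesssim\tau'=o(T^{1+1/a})$, and the candidate is rejected. ∎

**Theorem 5.1.** *Let $f$ be convex of finite type. For every $x_1$ and every positive definite $\tilde H_1$, either the algorithm stops at a minimizer or some trial never fails. In the second case there are $C>0$ and $\theta\in(0,1)$ such that the end $w_l$ of the $l$-th cycle of this trial satisfies*

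$$\mathrm{dist}(w_l,X^*)+\|g(w_l)\|+f(w_l)-\min f\le C\theta^{(9/8)^l}. \tag{5.2}$$

*Each cycle, with its test, costs at most $10n+1$ evaluations. Hence the R-order per evaluation is at least*

$$(9/8)^{1/(10n+1)}\ge1+\frac1{94n}.$$

*Proof.* Write $d(x)=\mathrm{dist}(x,X^*)$. By (3.2) and convexity, for all $x$,

$$\min\{d(x),d(x)^m\}\lesssim f(x)\le\|g(x)\|\,d(x). \tag{5.3}$$

The level sets are compact modulo $X^*$, so Theorem 2.1 applies.

Suppose the algorithm does not stop and every trial fails. Then $g_k\to0$. By (5.3), $f(\bar x_k)\le f(x_k)\to0$ and $d(\bar x_k)\to0$. The initial level $T$ of trial $k$ therefore tends to zero, and $f(\bar x_k)\le T^2d(\bar x_k)$. By (3.2), the hypotheses of Lemma 5.1 hold for large $k$.

Lemma 4.3 then applies. The cycle ends with

$$|x_p|\le CT^{2\rho_p}\le(T^{9/8})^{7\rho_p/4},$$

because $63/32<2$. By (3.3), $\|g(x)\|\lesssim T$, so the test is passed. The hypotheses of Lemma 4.3 now hold at the next level. By induction the trial never fails, a contradiction.

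In any trial that never fails, the test gives the bound (5.2) for $\|g(w_l)\|$. The other two bounds follow from (5.3), after changing $\theta$. ∎

Since $(9/8)^6>2$, the exponent in (5.2) doubles within $30n$ chord steps, each of which needs $O(n^2)$ arithmetic operations. Accuracy $\epsilon$ is reached after at most $6(10n+1)\log_2\log(1/\epsilon)+O(1)$ evaluations as $\epsilon\to0$. The function and the starting data affect only the additive term.

## 6. The Optimality of the Rate

The notation of this section is independent of Sections 2–5. Its assumptions are:

1. A deterministic method evaluates $f$ and $g$ at $z_1,z_2,\dots$. Each point is determined by the earlier answers. A method that stops repeats its last point.
2. $p>1+2/n$.

**Theorem 6.1.** *There are a constant $C$ and a $C^\infty$ convex function of finite type, analytic near its unique minimizer $x^*$, on which the method produces $\|z_k-x^*\|\ge\exp(-Cp^k)$ for all $k$.*

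We move the minimizer repeatedly while preserving the answers already given, in the spirit of Brent, Winograd and Wolfe (1973). The main point is to choose the degeneracy so that each evaluation essentially restricts only one coordinate of the minimizer, although it returns $n+1$ numbers.

By assumption 2 we can choose $\kappa\in(0,p-1)$ with $1+\kappa\ge2p/(n(p-1))$. Put $\zeta=p-1-\kappa$. For a positive integer $R$ define

$$D=2R,\qquad P_i=1+i\,n!\,\lceil1+2/\kappa\rceil D\quad(1\le i\le n),\qquad P=P_n,$$

$$H=nDP^2+DP,\qquad\Delta=\lceil2H/\kappa\rceil,\qquad d_i=4\Delta P^2\prod_{l\ne i}P_l,$$

$$Q=n^2+D+25,\qquad a_i=Qd_i,\qquad M=P_ia_i.$$

The $P_i$ are pairwise coprime, the $d_i$ are even, and $M$ does not depend on $i$. Since $M$ grows only polynomially in $R$, we can fix $R$ so that

$$3Mp^{1-R}/(p-1)\le\zeta/2. \tag{6.1}$$

From now on the implied constants depend only on $n$ and these parameters.

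Give an exponent $\alpha$ the weight $w(\alpha)=\sum P_i\alpha_i$. Call $\alpha$ *allowed* if $w(\alpha)\ge M$ and each $\alpha_i$ is either $0$ or at least $d_i$. Let $A$ be the finite set of allowed exponents with all $\alpha_i\le a_i$. Every allowed monomial is a multiple of one with exponent in $A$.

For a function $b$, let $\|b\|$ be its supremum on the complex polydisc $|x_i|<3/4$. Given $\theta\in R^n$ with $\|\theta\|\le1/8$, put $u=x-\theta$ and $S=\sum u_i^{d_i}$. Every monomial in $u$ has norm at most $1$.

**Lemma 6.1.** *There is $c_0>0$ such that, if the $b_\alpha$ are holomorphic on the polydisc, real for real $x$, and $\sum\|b_\alpha\|\le c_0$, then*

$$\varphi=S^Q(1+u^Tu)+\sum_{\alpha\in A}b_\alpha u^\alpha \tag{6.2}$$

*is convex and satisfies $\varphi\ge S^Q/2$ on the real ball $\|x\|\le1/2$.*

*Proof.* Let primes denote derivatives along $v$. The second derivative of the first term is

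$$(1+u^Tu)\big[QS^{Q-1}S''+Q(Q-1)S^{Q-2}(S')^2\big]+4QS^{Q-1}S'\,u^Tv+2S^Qv^Tv.$$

Complete the square in $S'$, using $Q\ge25$ and $u^Tu\le9/16$. The expression is at least

$$S^{Q-1}\sum_iu_i^{d_i-2}v_i^2+\tfrac12S^Qv^Tv. \tag{6.3}$$

For $\alpha\in A$ we have $|u^\alpha|\le S^Q$, and $|u^\alpha|\le u_i^{d_i}S^{Q-1}$ if $\alpha_i>0$. Where no $u_i$ vanishes, Cauchy's estimates give

$$|(b_\alpha u^\alpha)''|\lesssim\|b_\alpha\|\,|u^\alpha|\Big(v^Tv+\sum_{\alpha_i>0}v_i^2/u_i^2\Big).$$

This is at most a constant times $\|b_\alpha\|$ times (6.3). By continuity, both assertions hold for small $c_0$. ∎

Let $t_k=\exp(-Lp^k)$ with $L>0$. Fix $K\ge0$ and put $t=t_K$. Points with $\|z_k\|\ge1/2$ will carry no information, and we omit them from all conditions, sums and products. For each other $k\le K$, put $u^{(k)}=z_k-\theta$. Suppose there are an index $i(k)$ and a number $r_k\ge t_k$ such that

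$$|u^{(k)}_{i(k)}|\ge\tfrac12r_k^{P_{i(k)}},\qquad|u^{(k)}_i|\le2r_k^{P_i}\quad(1\le i\le n). \tag{6.4}$$

Call $k$ *recent* if $K-R<k\le K$, and *old* if $k\le K-R$. Let $I$ be the ideal of real polynomials that vanish, with their gradients, at the recent points. For a real polynomial $h$ define

$$N(h)=\inf\Big\{\sum_{\alpha\in A}\|b_\alpha\|;\ b_\alpha\text{ real polynomials},\ h-\sum_{\alpha\in A}b_\alpha u^\alpha\in I\Big\}.$$

Then $N$ is subadditive, vanishes on $I$, and satisfies $N(bh)\le\|b\|N(h)$. Also $N(u^\alpha)\le1$ for allowed $\alpha$. The next lemma is a relative of Turán's inequalities for exponential sums.

**Lemma 6.2.** *Let $q\in Z^n$, and let $s_-,s_+$ be positive integers. Suppose the exponent $\gamma+sq$ is nonnegative for every integer $s$ with $-s_--D<s<s_++D$. Let $B$ consist of those $s$ with $s\le-s_-$ or $s\ge s_+$. Then for every $\lambda>0$,*

$$N(u^\gamma)\le C\sum_{s\in B}\lambda^{-s}N(u^{\gamma+sq}),$$

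*where $C$ depends only on $D,s_-,s_+$.*

*Proof.* Write $q=q^+-q^-$ with nonnegative parts of disjoint support. For each recent point choose $(\xi_k,\eta_k)\ne0$ such that $\xi_ku^{q^+}-\eta_ku^{q^-}$ vanishes there. Let $\pi(Y)$ be the polynomial $\prod_k(\xi_k\lambda Y-\eta_k)^2$, scaled to have a unit coefficient vector. Its degree is at most $D$. If $\beta$ and $\beta+Dq$ are nonnegative, then $u^\beta\pi(u^q/\lambda)\in I$.

Consider Laurent polynomials $\psi$ with exponents strictly between $-s_--D$ and $s_+$. Map $\psi$ to the coefficients of $\psi\pi$ strictly between $-s_-$ and $s_+$. This linear map is onto, since the lowest nonzero coefficient of $\pi$ gives a nonsingular triangular submatrix. The unit sphere of polynomials of degree at most $D$ is compact, so these maps have uniformly bounded right inverses.

Hence there is $\psi$ with $\psi\pi=1+\sum_{s\in B}c_sY^s$ and $|c_s|\le C$. Substituting $Y=u^q/\lambda$ and multiplying by $u^\gamma$ gives an element of $I$. ∎

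**Lemma 6.3.** *Every monomial satisfies*

$$N(u^\gamma)\lesssim t^{-(M+H-w(\gamma))_+}. \tag{6.5}$$

*Proof.* First let $w(\gamma)\ge M+nDP^2$. We show that $N(u^\gamma)\lesssim1$. We may assume $\gamma_l<a_l$ for all $l$, which leaves finitely many exponents. Choose $i$ with $\gamma_i\ge a_i/n\ge nd_i$.

For each $l\ne i$ in turn with $DP\le\gamma_l<d_l$, apply Lemma 6.2 with

$$\lambda=1,\qquad q=P_ie_l-P_le_i,\qquad s_-=\lfloor\gamma_l/P_i\rfloor-D+1,\qquad s_+=\lceil(d_l-\gamma_l)/P_i\rceil.$$

Here $e_1,\dots,e_n$ are the unit vectors. The weight is unchanged, and the new $l$-th exponent is either below $DP$ or at least $d_l$. It grows by at most $d_l$, so the $i$-th exponent falls by at most $d_i$ each time and stays positive.

In each final monomial, every exponent below its $d_l$ is below $DP$. Deleting those factors loses weight at most $nDP^2$ and leaves an allowed monomial. So $N(u^\gamma)\lesssim1$.

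For smaller weights we use

$$\prod_{k\text{ recent}}\big(1-u_{i(k)}/u^{(k)}_{i(k)}\big)^2=1+\sum_{\beta\ne0}c_\beta u^\beta\in I.$$

Here $w(\beta)\le DP$, and $|c_\beta|\lesssim t^{-w(\beta)}$ by (6.4). Thus $N(u^\gamma)\lesssim\sum_\beta t^{-w(\beta)}N(u^{\gamma+\beta})$, with $w(\gamma+\beta)\le M+H$. Downward induction on the weight gives (6.5). ∎

**Lemma 6.4.** *There is an index $j$, determined by the indices $i(k)$ alone, such that*

$$N(u^{\alpha-le_j})\lesssim t^{-(1+\kappa)lP_j}\qquad(\alpha\in A,\ 1\le l\le\alpha_j). \tag{6.6}$$

*Proof.* Choose $j$ to minimize $\sum_{k\le K,\ i(k)=j}p^k$. This sum is at most $p^{K+1}/(n(p-1))$. By the choice of $\kappa$,

$$\prod_{i(k)=j}t_k^{-2}\le t^{-(1+\kappa)}. \tag{6.7}$$

If $l\ge\Delta$, then (6.6) follows from (6.5). So let $l<\Delta$.

*Case 1: $\alpha$ has at least two nonzero entries.* Some entry satisfies $\alpha_i\ge a_i/n\ge2d_i$. Choose $i'\ne i$ with $\alpha_{i'}>0$ and $j\in\{i,i'\}$. By coprimality there is $q$, supported on $\{i,i'\}$, with

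$$w(q)=1,\qquad1\le q_{i'}\le P,\qquad-P\le q_i\le0.$$

Apply Lemma 6.2 to $\gamma=\alpha-le_j$, with $s_+=lP_j$, $s_-=\Delta$ and $\lambda=t^{1+\kappa/2}$. Each entry of $\gamma+sq$ differs from that of $\alpha$ by at most $3\Delta P^2$, which is less than $d_i$ and $d_{i'}$. So all these exponents are nonnegative.

For $s\ge s_+$ the exponent $\gamma+sq$ is allowed. Indeed, its weight is at least $M$, its entry $i'$ is at least $\alpha_{i'}$, and its entry $i$ is at least $d_i$. Since $P_j\ge(1+2/\kappa)D$, the corresponding term is at most

$$t^{-(1+\kappa/2)(lP_j+D)}\le t^{-(1+\kappa)lP_j}.$$

For $s\le-\Delta$, (6.5) bounds the term by a constant times

$$t^{(1+\kappa/2)|s|}\,t^{-(H+lP_j+|s|)}\le t^{-lP_j}.$$

This proves (6.6) in Case 1.

*Case 2: $\alpha=a_je_j$.* For recent $k$ with $i(k)=i\ne j$, put $\xi_k=(u^{(k)}_j)^{d_j}/(u^{(k)}_i)^{d_i}$. By (6.4), $|\xi_k|\lesssim1$. With products over recent $k$, consider

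$$u_j^{a_j-l}\prod_{i(k)=j}\Big(1-\big(u_j/u_j^{(k)}\big)^l\Big)^2\prod_{i(k)\ne j}\Big(1-\xi_k\,u_{i(k)}^{d_{i(k)}}\big/u_j^{d_j}\Big)^2.$$

Since $a_j-l\ge Dd_j$, this is a polynomial, and it lies in $I$. Its expansion consists of $u_j^{a_j-l}$ and terms of two kinds.

The terms that take the constant $1$ from the first product are bounded multiples of $u^{\beta-le_j}$, with $\beta\in A$ as in Case 1.

The other terms are multiples of allowed monomials. Their coefficients are at most a constant times $\prod_{i(k)=j}|u_j^{(k)}|^{-2l}$. By (6.4) and (6.7), this is $O(t^{-(1+\kappa)lP_j})$. Adding the two contributions proves (6.6). ∎

*Proof of Theorem 6.1.* Fix a smooth $\chi$ that equals $1$ on $\|x\|\le1/3$ and is supported in $\|x\|<1/2$. Fix a smooth convex $\Psi$ that vanishes on $\|x\|\le1/4$ and has a positive definite Hessian elsewhere. For a sufficiently large fixed $\Lambda$,

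$$f=\chi\varphi+\Lambda\Psi \tag{6.8}$$

is convex on $R^n$ for every $\varphi$ in Lemma 6.1. Its unique minimizer is $\theta$, and it is of finite type because $f\ge S^Q/2$ near $\theta$.

We construct functions $\varphi=\sum_{\alpha\in A}c_\alpha(x)(x-\theta)^\alpha$ with polynomial coefficients. We start from $\theta=0$ and $c_\alpha=m_\alpha(1+x^Tx)$, where $S^Q=\sum m_\alpha u^\alpha$. Suppose that $K$ answers have been given, all agreeing with (6.8) for the current $\varphi$. Let the method request $z_{K+1}$.

If $\|z_{K+1}\|\ge1/2$, or if

$$\max_i|(z_{K+1}-\theta)_i|^{1/P_i}\ge t_{K+1}, \tag{6.9}$$

we change nothing. Otherwise we take $j$ from Lemma 6.4 and increase $\theta_j$ by $\delta=2t_{K+1}^{P_j}$, which makes (6.9) true. In either case, let $r_{K+1}$ be the resulting maximum and $i(K+1)$ an index attaining it.

If $L$ is large, all moves after the $k$-th answer change $\theta_i$ by at most $t_k^{P_i}/2$ in total. So (6.4) holds for every later $\theta$, and $\theta$ stays as small as we wish.

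When $\theta$ is moved we must repair the function. Let $u=x-\theta$ refer to the new $\theta$. The current function is

$$\varphi=\sum c_\alpha u^\alpha+h,\qquad h=\sum c_\alpha\big[(u+\delta e_j)^\alpha-u^\alpha\big].$$

Assume inductively that the $c_\alpha$ are within distance $1$ of their initial values. Since $\delta=2t^{pP_j}$, the binomial formula and (6.6) give $\|h\|+N(h)\lesssim t^\zeta$. Choose $\tilde h=\sum b_\alpha u^\alpha$ with $h-\tilde h\in I$ and $\sum\|b_\alpha\|\lesssim t^\zeta$.

For the old points put $G(u)=\sum u_i^{a_i}$ and

$$V=\prod_{k\text{ old}}\big(1-G(u)/G(u^{(k)})\big)^2=1-GV_1.$$

By (6.4), $G(u^{(k)})\gtrsim t_k^M$. For large $L$, (6.1) therefore gives

$$\|V_1\|\le\prod_{k\text{ old}}\big(1+n/G(u^{(k)})\big)^2\le\prod_{k\text{ old}}t_k^{-3M}\le t^{-\zeta/2}.$$

Replace $\varphi$ by

$$\varphi-V(h-\tilde h)=\sum c_\alpha u^\alpha+\tilde h+GV_1(h-\tilde h).$$

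The left side shows that all $K$ earlier values and gradients are preserved. The right side has the required form about the new $\theta$, and its coefficients have changed by $O(t_K^{\zeta/2})$. We answer at $z_{K+1}$ with this function in (6.8).

The sum $\sum_{K\ge0}t_K^{\zeta/2}$ tends to zero as $L\to\infty$. So for large $L$ the inductive assumption holds, and all the functions satisfy the hypothesis of Lemma 6.1. The points $\theta$ converge to some $x^*$, and the coefficients converge uniformly on the polydisc. The limit defines a function (6.8) that agrees with every answer. On this function the method produces the same points $z_k$. Finally, (6.4) gives $\|z_k-x^*\|\ge t_k^P/2$, and the omitted points are at distance at least $1/4$ from $x^*$. ∎

Theorems 5.1 and 6.1 together prove (1.2).

## 7. Examples and Discussion

**Example 7.1.** *The cycles are needed.* Take $f(x)=\|x\|^4/4$ in $R^2$. Consider a nonterminating run of the algorithm of Pu and Tian with exact line searches. The ratio $\varepsilon_k=\|x_{k+1}\|/\|x_k\|$ is the sine of the angle between the search line and $x_k$, so (2.1) gives $x_k\to0$.

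The secant equation makes $\tilde H_{k+1}g_{k+1}$ orthogonal to $g_{k+1}-g_k$. Using $x_k^Tx_{k+1}=\|x_{k+1}\|^2$, we find that the sine of its angle with $x_{k+1}$ is

$$\varepsilon_k\sqrt{\frac{1-\varepsilon_k^2}{1+\varepsilon_k^2-\varepsilon_k^4}}\in\Big[\varepsilon_k(1-\varepsilon_k^2),\ \frac12\Big].$$

The modification (1.6) changes this sine by at most $r^2\varepsilon_k^3\|x_k\|^3$. For large $k$ we therefore have $\varepsilon_k\le0.6$ and $\varepsilon_{k+1}\ge\varepsilon_k(1-2\varepsilon_k^2)$. Hence $1/\varepsilon_{k+1}\le1/\varepsilon_k+5$, and $\|x_k\|\ge c^k/k!$ for some $c>0$. The R-order is one.

The same inequalities show that runs with small $x_1$ and $0<\varepsilon_1\le0.6$ do not terminate. The argument also covers the unmodified Broyden class.

**Example 7.2.** *Finite type cannot be dropped.* The following construction is in the spirit of Sikorski and Trojan (1990). Let $\psi$ be smooth, zero on $(-\infty,0]$, with $\psi',\psi''>0$ on $(0,\infty)$. Start with $f_0=\psi(\|x\|^2-1)$ and the closed unit ball $B_0$.

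When a deterministic method requests $z_k$, choose a closed ball $B_k\subset B_{k-1}$ with centre $c_k$ and radius $3^{-k}$, at distance at least $3^{-k}$ from $z_k$. Answer with

$$f_k=f_{k-1}+\omega_k\chi_k\,\psi(\|x-c_k\|^2-9^{-k}).$$

Here $\chi_k\ge0$ is smooth, equals $1$ near $B_{k-1}$, and has compact support missing $z_1,\dots,z_{k-1}$. Take $\omega_k>0$ so small that the Hessian is positive definite outside $B_k$ and the added term has $C^k$ norm at most $2^{-k}$. The limit is smooth and convex and agrees with all the answers. Its only minimizer is the common point $x^*$ of the balls, and $\|z_k-x^*\|\ge3^{-k}$.

Functions 3 and 4 of Pu and Tian have the orders $(2,2,4)$ and $(2,2,4,4)$, and the second has a line of minimizers. Theorem 5.1 gives the same order for both as for any other convex polynomial with a minimizer.

The results have limits. We give no bound on the work done before the successful trial, and we have made no numerical tests. The differences in (1.3) will be sensitive to rounding. Theorem 6.1 concerns deterministic methods using values and gradients, and its functions have very large orders $a_i$, so it does not exclude faster methods for small orders. The best constants in (1.2) remain open.
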